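\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lst}{\le_{\rm st}}

\begin{document}

\title{Charging for priority in a queue\\ with more than two classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator of an unobservable $M/M/1$ queue with load $\rho<1$ sells preemptive priority to homogeneous customers who cannot balk, and judges a mechanism by its worst equilibrium. Haviv and Winter found the optimal random price for one paid class. We allow $m$ paid classes and random price menus. For $m=2$ we find the optimal revenue (a supremum) in closed form. It equals the most that any equilibrium can yield, with any number of classes, if and only if $\rho\le 2/3$. For $m\ge3$ we find it to within $3.4\%$, with a relative error that vanishes in heavy traffic. At every load, a fixed finite number of classes suffices to approach the above ceiling, and we determine the least such number to within one. All our mechanisms have a unique equilibrium. For heterogeneous customers with bounded observable waiting costs, $m$ paid classes multiply the revenue by $m$ in the heavy-traffic limit.
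\end{abstract}

\section{Introduction}

Priority is often sold in several grades. A courier offers standard, express and overnight delivery, and a visa office may offer two levels of expedited handling. One reason is that customers differ in their urgency, and the grades sort them. This paper is about a second reason, which is present even when customers are identical. An intermediate grade, which in the end nobody buys, can destroy the equilibria in which little is paid.

Such equilibria exist because priority becomes more valuable as more customers hold it. In an unobservable $M/M/1$ queue with one free and one paid class, a flat price may be paid by all in one equilibrium and by none in another. See \cite{HH}, pp.~83--85, and \cite{CS} for flat prices under general service times. Haviv and Winter \cite{HW} asked how much an operator can guarantee by drawing each customer's price at random. With service rate $\mu$, load $\rho$ and unit waiting cost, their answer is $-\log(1-\rho)/(\mu(1-\rho))$ per customer. They also computed the revenue in the preemptive version of the model of Glazer and Hassin \cite{GH}, where customers bid for a continuum of priority levels. It is $\rho/(\mu(1-\rho)^2)$, which is larger by a factor that is unbounded as $\rho\to1$. We call this amount the \emph{ceiling}, since no equilibrium yields more.

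The scheme of \cite{HW} is an instance of the divide-and-conquer principle of Segal \cite{Se} and Winter \cite{Wi}. The idea of a menu whose intermediate entries only serve to lead players upward also goes back to \cite{Se}. Worst-equilibrium pricing of a single network good is studied in \cite{HLR}. Several priority prices in an observable queue are treated in \cite{Al}, and the effect of selling priority on customers' welfare in \cite{GW}. We know of no earlier solution of the problem of \cite{HW} for more than two classes.

Here we study this problem with any number $m$ of paid classes. We solve it exactly for $m=2$. In particular, when $\rho\le2/3$, adding one class closes the entire gap between the revenue of \cite{HW} and the ceiling. For $m\ge3$ we give explicit upper and lower bounds that differ by less than $3.4\%$. They show that in heavy traffic each paid class is asymptotically worth as much as the first, until the ceiling is reached. We also find, to within one, the number of paid classes needed to reach it. As $\rho\to1$, this number is asymptotic to $1/((1-\rho)|\log(1-\rho)|)$. As in \cite{HW}, prices are shaded slightly to break ties, so optimal revenues are suprema.

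Two difficulties are absent from the case $m=1$. First, the game is no longer one of strategic complements, since the value of an upgrade falls when the classes above it fill up. Second, a customer can always return to the free class, so his upgrade prices must be coupled in a way that keeps their sum down. For the second difficulty we use the work of Wang and Wang \cite{WW11,WW16} on random variables with a constant sum.

Section~2 states the model. Section~3 contains the main theorem and its proof. Section~4 gives a consequence for heterogeneous customers.

\section{The model}

Customers arrive at an $M/M/1$ queue with load $\rho\in(0,1)$. They do not observe the queue and they all join. Each bears a cost of one per unit of time in the system. We take $\mu=1$; for general $\mu$, divide all prices and revenues by $\mu$. Put
\[
a=\frac1{1-\rho},\qquad b=a-1,\qquad x(q)=\frac1{1-\rho q}\quad(0\le q\le1).
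\]
Let $U$ be uniform on $[0,1]$ and let $X=x(U)$. The CDF of $X$ is $H(z)=(1-1/z)/\rho$ for $1\le z\le a$. Its density is decreasing, and $b\,\E X=a\log a$. We write $Y\lst X$ if $Y$ is stochastically no larger than $X$.

The classes are $0,1,\dots,m$. A higher class has preemptive priority over a lower one, and each class is served first-come first-served. Let $Q_j$ be the fraction of customers in class $j$ or above, and let $x_j=x(Q_j)$. Thus $Q_j=H(x_j)$ and $a=x_0\ge x_1\ge\dots\ge x_{m+1}=1$. The mean number of customers present from classes $j$ and above is $x_j-1$. By Little's law, the mean time in the system is $a$ over all customers, whatever they choose, and in class $k$ it is
\[
W_k=x_kx_{k+1}.
\]
As usual, this formula also applies to an individual who joins an empty class. The gain from moving up one class is
\begin{equation}\label{gain}
W_{j-1}-W_j=x_j(x_{j-1}-x_{j+1})\in[0,\,bx_j].
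\end{equation}

A \emph{mechanism} is a probability distribution over menus $p=(p_1,\dots,p_m)$ of nonnegative prices. Class $0$ is free: $p_0=0$. Each customer independently draws a menu, sees it, and chooses a class, possibly at random. In an \emph{equilibrium}, almost every customer's class minimizes $p_k+W_k$. Null sets of customers are ignored throughout. An equilibrium always exists, by Schmeidler's theorem \cite{Sc}: a nonatomic game with finitely many actions has an equilibrium if costs are measurable in the player and continuous in the fractions choosing each action. The \emph{revenue} is the mean payment per customer, and we seek
\[
R_m=\sup_{\text{mechanisms}}\ \inf_{\text{equilibria}}\ \text{revenue}.
\]

Since $W_0\le a^2$, a class priced at $a^2$ is never chosen. So a class can be withheld from a customer, and $R_m$ is nondecreasing in $m$. Also, no customer's equilibrium cost exceeds $a^2$, and the mean cost is the revenue plus $a$. Hence no equilibrium yields more than $a^2-a=ab$, which is the ceiling. The result of \cite{HW} is that $R_1=a\log a$, the optimal random price being $bX$.

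\section{Profit maximization: Homogeneous customers}

We begin with the constants that describe the answer when $\rho>2/3$, that is, when $a>3$. For a real number $\kappa\in[1,1+a/3]$, to be thought of as the number of paid classes, define
\[
g=\frac12\left(1-\sqrt{\frac{a-3(\kappa-1)}{a+\kappa-1}}\right),\qquad
l=1+\frac{g^2}{1-g},\qquad h=a(1-g),
\]
and
\begin{equation}\label{Phi}
\Phi(\kappa)=\kappa a\left(\log\frac hl+\frac g{1-g}\right).
\end{equation}
Here $0\le g\le1/2$, so $1\le l\le3/2<a/2\le h\le a$. Let $t=1-H(h)=g/(\rho h)$. From $g(1-g)=(\kappa-1)/(a+\kappa-1)$ we get
\begin{equation}\label{ident}
(\kappa-1)l=ag,\qquad h+(\kappa-1)l=a,\qquad H(l)=(\kappa-1)t.
\end{equation}
Let $\phi(z)=\min\{h,\max\{l,z\}\}$ and $\nu=\E(X\mid l\le X\le h)=lh\log(h/l)/(h-l)$. The conditioning event has probability $1-\kappa t>0$. By (\ref{ident}), $\E\phi(X)=ta+\rho^{-1}\log(h/l)$, and so
\begin{equation}\label{Phi2}
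\Phi(\kappa)=\kappa b\,\E\phi(X)=\kappa b\,\bigl(ta+(1-\kappa t)\nu\bigr).
\end{equation}
Thus $\Phi(\kappa)-ab$ has the sign of $\kappa\nu-a$. If $\kappa\le2$, then $\kappa\nu<\kappa(l+h)/2\le h+(\kappa-1)l=a$. If $\kappa=1+a/3$, then $l=3/2$, $h=a/2$ and
\[
\frac{\kappa\nu}{a}=\frac{(a+3)\log(a/3)}{2(a-3)}\ge1,
\]
because $\log z\ge2(z-1)/(z+1)$ for $z\ge1$. Hence the equation $\Phi(\kappa)=ab$ has a smallest root $\kappa^*$, it lies in $(2,1+a/3]$, and $\Phi(\kappa)<ab$ for $\kappa<\kappa^*$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If $\rho\le2/3$, then $R_m=ab$ for every $m\ge2$.
\item[(b)] If $\rho>2/3$, then $R_2=\Phi(2)<ab$.
\item[(c)] If $\rho>2/3$, $m\ge3$ and $\kappa=\min\{m,\kappa^*\}$, then
\[
(1-\delta)\Phi(\kappa)\le R_m\le\Phi(\kappa)\le R_{m+1},
\]
where
\begin{equation}\label{delta}
\delta=\Bigl(1-\frac2\kappa\Bigr)\frac{l-1}{b}\le\min\Bigl\{0.034,\ \frac1{2b},\ \frac{9(m-1)^2}{2a^2b}\Bigr\}.
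\end{equation}
\end{enumerate}
All the lower bounds are approached by mechanisms with a unique equilibrium.
\end{theorem}

\begin{corollary}\label{cor}
Let $m^*$ be the least $m$ for which $R_m$ equals the ceiling $ab$. Then $m^*=2$ if $\rho\le2/3$, and $m^*\in\{\lceil\kappa^*\rceil,\lceil\kappa^*\rceil+1\}$ otherwise. As $\rho\to1$, we have $m^*\sim a/\log a$, and $R_m\sim\min\{mR_1,ab\}$ uniformly in $m$.
\end{corollary}

\noindent{\bf Remark.} At $\rho=0.9$ the ceiling is $90$. Here $R_1\approx23.03$, while $R_2\approx45.94$, $68.1\le R_3\le68.4$, $88.3\le R_4\le89.4$ and $R_6=90$. In general, the exact value of $R_m$ is left open only when $\rho>2/3$ and $3\le m\le\lceil\kappa^*\rceil$.

\medskip
We first give the mechanism for $m=2$, then the upper bound, and then the mechanisms for larger $m$. In our mechanisms each customer draws numbers $X_1,X_2,\dots$, and $X_j$ governs the price of moving from class $j-1$ to class $j$. We use two counting facts.
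\begin{itemize}
\item[(A)] If $X_j$ has CDF $H$, and everyone in class $j$ or above has $X_j\le z$ for a constant $z<x_j$, then $x_j=1$.
\item[(B)] If $X_j\lst X$, and everyone below class $j$ has $X_j\ge z$ for a constant $z>x_j$, then $x_j=a$.
\end{itemize}
Indeed, the hypotheses give $H(x_j)\le H(z)$ and $1-H(x_j)\le1-H(z)$, respectively, and $H$ is strictly increasing on $[1,a]$.

\subsection{When two classes are for sale}

\begin{theorem}\label{two}
Let $m=2$ and $0<\gamma<1$. Put $X_1=x(U)$, $X_2=x(1-U)$ and
\[
p_2=\gamma b\min\{a,X_1+X_2\},\qquad p_1=p_2-\gamma bX_2 .
\]
The unique equilibrium is that all buy class $2$. Its revenue is $\gamma ab$ if $\rho\le2/3$, and $\gamma\Phi(2)$ otherwise.
\end{theorem}

\begin{proof}
Note that $0\le p_1\le\gamma bX_1$. If all buy class $2$, then $p_2+W_2\le\gamma ab+a<a^2=W_0=W_1$, so this is an equilibrium.

Take any equilibrium and suppose that class $0$ is occupied, so $x_1<a$. Its members do not prefer class $2$, and hence
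\[
a(x_1-1)<ax_1-x_2=W_0-W_2\le\gamma ab .
\]
Thus $x_1-1<\gamma b$. A member of class $2$ does not prefer class $1$, so he has $\gamma bX_2\le x_2(x_1-1)$. By (A), $x_2=1$. Now a member of class $0$ has $\gamma bX_1\ge p_1\ge W_0-W_1=bx_1$. By (B), $x_1=a$, a contradiction. So class $0$ is empty. Then a member of class $1$ has $\gamma bX_2\ge W_1-W_2=bx_2$, and (B) gives $x_2=a$.

The function $x(u)+x(1-u)$ is convex and symmetric about $1/2$. Its minimum is $4a/(a+1)$, which is at least $a$ when $a\le3$. When $a>3$, take $\kappa=2$. By (\ref{ident}), $x(t)=l$, $x(1-t)=h$ and $l+h=a$. Hence $\min\{a,X_1+X_2\}=\phi(X_1)+\phi(X_2)$, and (\ref{Phi2}) gives the revenue.
\end{proof}

\noindent{\bf Remark.} The scheme of \cite{HW} is thus run twice, with the customers in opposite orders. Whoever gets a cheap first upgrade faces an expensive second one. When the two prices add up to too much, the whole discount is taken off the first. This keeps class $2$ empty as long as class $0$ is occupied.

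\subsection{The upper bound}

The next theorem applies to all mechanisms, including those with many equilibria and those that spread customers over several classes.

\begin{theorem}\label{upper}
For every mechanism with $m$ paid classes there are an equilibrium and functions $Y_1,\dots,Y_m$ of the menu, with $Y_j\lst X$, such that each customer pays at most $b\sum_jY_j$ and the revenue is at most
\[
b\,\E\min\{a,Y_1+\dots+Y_m\}.
\]
Consequently $R_m\le\min\{ma\log a,\,ab\}$, and $R_m\le\Phi(\min\{m,\kappa^*\})$ when $\rho>2/3$.
\end{theorem}

\begin{proof}
We compare the game with one in which the gain (\ref{gain}) is replaced by its upper bound. That game has strategic complements, and we iterate best responses in it from below, as in \cite{To}. For $y\in[1,a]^m$ let
\[
c_k(y)=p_k+b\sum_{j>k}y_j,\qquad 0\le k\le m,
\]
and let $K(y)$ be the smallest minimizing $k$. For $k<k'$ the difference $c_k(y)-c_{k'}(y)$ is nondecreasing in $y$. Hence so is $K(y)$. Define
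\[
y^0=(1,\dots,1),\qquad K_i=K(y^i),\qquad y_j^{i+1}=x(\Prob(K_i\ge j)).
\]
By induction, $y^i$ and $K_i$ are nondecreasing in $i$. Call their limits $\bar y$ and $\bar K$. For each menu, $K_i=\bar K$ eventually. So $\bar K$ minimizes $c_k(\bar y)$, and $\bar y_j=x(\Prob(\bar K\ge j))$.

If $j\le\bar K$, let $Y_j=y_j^i$, where $i$ is the first index with $K_i\ge j$. If $j>\bar K$, let $Y_j=\bar y_j$. With $K_{-1}=0$, the optimality of $K_i$ at $y^i$ gives
\[
p_{K_i}-p_{K_{i-1}}\le b\sum_{K_{i-1}<j\le K_i}y_j^i .
\]
Summing over $i$ and adding $b\sum_{j>\bar K}\bar y_j$, we obtain
\begin{equation}\label{tele}
c_{\bar K}(\bar y)\le b\sum_{j=1}^mY_j .
\end{equation}
If $z\ge\bar y_j$, then $\Prob(Y_j\le z)=1$. If $1\le z<\bar y_j$, choose $i$ with $y_j^i\le z<y_j^{i+1}$. Then $\Prob(Y_j\le z)\ge\Prob(K_i\ge j)=H(y_j^{i+1})\ge H(z)$. Thus $Y_j\lst X$.

Return to the queueing game. Withhold from each customer the classes above his $\bar K$, and take an equilibrium of the restricted game. In it $x_j\le\bar y_j$ for all $j$. For $k>\bar K$, (\ref{gain}) and the optimality of $\bar K$ give
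\[
W_{\bar K}-W_k\le b\sum_{\bar K<j\le k}\bar y_j\le p_k-p_{\bar K}.
\]
No withheld class is better than $\bar K$, so this is also an equilibrium of the original game.

A customer who chooses $k\le\bar K$ has $W_k\ge W_{\bar K}$, so he pays $p_k\le p_{\bar K}\le b\sum_jY_j$. By (\ref{gain}) and (\ref{tele}), his total cost is at most
\[
p_{\bar K}+W_{\bar K}\le c_{\bar K}(\bar y)+W_m\le b\sum_jY_j+a .
\]
It is also at most $W_0\le ab+a$. Since the mean cost is the revenue plus $a$, the bound on the revenue follows. It is at most $\min\{ma\log a,ab\}$.

Finally, let $\rho>2/3$ and $m<\kappa^*$, and take $\kappa=m$. If some $Y_j$ exceeds $h$, then $\sum_j\phi(Y_j)\ge h+(m-1)l=a$. Otherwise $\sum_j\phi(Y_j)\ge\sum_jY_j$. As $\phi$ is nondecreasing, the revenue is at most $mb\,\E\phi(X)=\Phi(m)$. (Truncated linear functions are a standard tool for bounding sums with given marginals; see \cite{EP}.)
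\end{proof}

Theorems \ref{two} and \ref{upper} prove parts (a) and (b) of Theorem \ref{main}.

\subsection{When more classes are for sale}

Let $a>3$, $2<\kappa\le\kappa^*$ and $n=\lceil\kappa\rceil\ge3$. Put $\alpha_1=\kappa-n+1\in(0,1]$ and $\alpha_2=\dots=\alpha_n=1$, so that $\sum_j\alpha_j=\kappa$.

We need a substitute for the two opposite orders of Theorem \ref{two}. It rests on the following theorem of Wang and Wang \cite{WW16}. Suppose that finitely many distributions have decreasing densities on their supports $[l_i,h_i]$, and means $\nu_i$. Then they can be coupled to have a constant sum if and only if
\begin{equation}\label{mix}
\sum_il_i+\max_i(h_i-l_i)\le\sum_i\nu_i\le\sum_ih_i-\max_i(h_i-l_i).
\end{equation}
The second inequality follows from the first, since $h_i-\nu_i\ge\nu_i-l_i$. The coupling below adapts that of \cite{WW11} to a possibly fractional number of variables.

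\begin{lemma}\label{coupling}
There are random variables $0\le Z_j\le X_j$, $1\le j\le n$, such that
\begin{enumerate}
\item[(i)] $X_1\lst X$, and $X_2,\dots,X_n$ have CDF $H$;
\item[(ii)] whenever $\sum_jX_j>a$, at most one $X_j$ exceeds $l$;
\item[(iii)] $\sum_jZ_j\le a$, and $b\,\E Z_j=\alpha_j\Phi(\kappa)/\kappa$ for each $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the probability space into events $E_0,E_1,\dots,E_n$, with $\Prob(E_0)=1-\kappa t$ and $\Prob(E_i)=\alpha_it$ for $i\ge1$.

On $E_0$, let $X_j/\alpha_j$ have the law of $X$ given $l\le X\le h$, and let $Z_j=X_j$. These variables can be coupled so that $\sum_jX_j\le a$. To see this, note that their means add up to $\kappa\nu\le a$. If the inequality is strict, add finitely many auxiliary variables with decreasing densities on an interval $[0,d]$, $d\le h-l$, whose means add up to $a-\kappa\nu$. The left side of (\ref{mix}) is then $\kappa l+h-l=a$, and so is the middle. Couple all the variables to have sum $a$, and discard the auxiliary ones.

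On $E_i$, $i\ge1$, draw $u$ uniformly from $(0,t)$, let $L(u)=x((\kappa-1)u)\le l$, and put
\[
X_i=x(1-u),\qquad Z_i=a-(\kappa-\alpha_i)L(u),\qquad X_j=Z_j=\alpha_jL(u)\quad(j\ne i).
\]
Then $\sum_jZ_j=a$, and $Z_i\ge a-\kappa l=h-l>0$. The function $x(1-u)+(\kappa-1)L(u)$ is convex. At $u=t$ its value is $a$ and its derivative is $\rho((\kappa-1)^2l^2-h^2)=\rho a^2(2g-1)\le0$. So it is at least $a$ on $(0,t)$, which gives $Z_i\le X_i$.

Property (ii) holds by construction. For (i), omit the factor $\alpha_j\le1$ wherever it multiplies the value of $X_j$. The resulting variable has the density of $X$ multiplied by $(\kappa-\alpha_j)/(\kappa-1)\ge1$ on $(1,l)$, by $1$ on $(l,h)$, and by $\alpha_j\le1$ on $(h,a)$. This proves (i). For $j\ge2$,
\[
\E Z_j=(1-\kappa t)\nu+\int_0^t\bigl(a-(\kappa-1)L(u)\bigr)du+(\kappa-1)\int_0^tL(u)\,du=(1-\kappa t)\nu+ta .
\]
Also $\E\sum_jZ_j=\kappa((1-\kappa t)\nu+ta)$. Now (iii) follows from (\ref{Phi2}).
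\end{proof}

With more than two paid classes, the discounts may draw a few customers into high classes while low ones are still occupied. This reduces the value of the lower upgrades, so we price them slightly lower. Let
\[
\theta=\frac{a-l}{b}=1-\frac{l-1}b,\qquad w_1=\dots=w_{n-2}=\theta,\qquad w_{n-1}=w_n=1,
\]
and for $0\le k\le n$ let $T_k=\sum_{j>k}w_jX_j$ and $\omega_k=\sum_{j>k}w_j$.

We define two mechanisms at once. In the first, the free class is $k_0=0$ and there are $n$ paid classes. In the second there are $n+1$ paid classes, labelled $0,\dots,n$, and the free class is labelled $k_0=-1$. In that case $x_{-1}=a$, the value $x_0$ is variable, and we set $T_{-1}=T_0+1$. In both, the menu is
\begin{equation}\label{menu}
p_k=\gamma b\,\bigl(\min\{a,T_{k_0}\}-\min\{a,T_k\}\bigr),\qquad k_0\le k\le n .
\end{equation}

\begin{theorem}\label{many}
Let $a>3$, $2<\kappa\le\kappa^*$ and $0<\gamma<1$. Under either mechanism (\ref{menu}), the unique equilibrium is that all buy class $n$. The revenue is at least $\gamma(1-\delta)\Phi(\kappa)$ under the first, where $\delta=(1-2/\kappa)(1-\theta)$, and at least $\gamma\Phi(\kappa)$ under the second.
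\end{theorem}

\begin{proof}
We start with three preliminary facts. For $1\le j\le n$,
\begin{equation}\label{step}
0\le p_j-p_{j-1}\le\gamma bw_jX_j,\quad\text{with equality on the right if }T_{j-1}\le a .
\end{equation}
In particular, $p_n-p_{n-1}=\gamma bX_n$. For $1\le k\le n$ we have $T_k\ge\omega_k$ and $\omega_k\le n-1<a$, so
\begin{equation}\label{cap}
p_k\le\gamma b(a-\omega_k).
\end{equation}
The third fact is that
\begin{equation}\label{num}
w_k\,a\,(a-l\omega_k)\ge(a-\omega_k)^2,\qquad 2\le k\le n-1 .
\end{equation}
For $k=n-1$ this reads $a(2-l)\ge1$, which is true. For $2\le k\le n-2$ we have $2\le\omega_k\le n-2<\kappa-1\le a/3$, and hence $a>6$. Since $l\le3/2$, it suffices that
\[
a\bigl(a-\tfrac32\bigr)\bigl(a-\tfrac32\omega\bigr)-(a-1)(a-\omega)^2\ge0\qquad\text{for }2\le\omega\le a/3 .
\]
The left side is concave in $\omega$. Its values at the endpoints are $(a^2-7a+8)/2$ and $a^2(2a-11)/36$, and both are positive for $a>6$. This proves (\ref{num}).

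If all buy class $n$, then $p_n+W_n\le\gamma ab+a<a^2=W_k$ for all $k<n$, so this is an equilibrium. Suppose there is another one. Let $r<n$ be its lowest occupied class and let $y=x_{r+1}$. Then $y<a$, $W_r=ay$, and $x_j\le y$ for all $j>r$. Members of class $r$ prefer no other class, so by (\ref{cap})
\begin{equation}\label{low}
W_r-W_k\le\gamma b(a-\omega_k),\qquad 1\le k\le n .
\end{equation}

\medskip\noindent\emph{Step 1: if $r\le n-2$, then $x_n=1$ and $y\le\gamma b$.}
By (\ref{low}) with $k=n$, we have $a(y-1)<ay-x_n\le\gamma ab$, so $y-1<\gamma b$. A member of class $n$ has $\gamma bX_n\le x_n(x_{n-1}-1)\le x_n(y-1)$. By (A), $x_n=1$. Now (\ref{low}) with $k=n-1$ gives $by\le ay-x_{n-1}\le\gamma b^2$.

\medskip\noindent\emph{Step 2: $r\ge0$.}
If $r=-1$, Step 1 gives $1\le y\le a-1$. Then $W_{-1}-W_0\ge y(a-y)\ge b>\gamma b\ge p_0$, so nobody chooses class $-1$.

\medskip\noindent\emph{Step 3: if $r\le n-3$, then $x_{r+2}\le l$.}
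Suppose not, and let $s$ be the largest index with $x_s>l$. By Step 1, class $n$ is empty and $r+2\le s\le n-1$. By Step 2, $s\ge2$. Step 1 also gives
\begin{equation}\label{ysmall}
y-1\le\gamma b-1<\gamma\bigl(b-\tfrac12\bigr)\le\gamma\theta b .
\end{equation}
Consider a customer with $X_s>l$ who is in a class $k$, $s\le k\le n-1$. He does not prefer class $s-1$, so
\begin{equation}\label{dev}
p_k-p_{s-1}\le W_{s-1}-W_k .
\end{equation}

We claim that his $T_{s-1}$ is at most $a$. Otherwise Lemma \ref{coupling}(ii) gives $X_j\le l$ for $j>s$. So $T_k\le l\omega_k$ and $p_k-p_{s-1}\ge\gamma b(a-l\omega_k)$. Since $W_{s-1}\le y^2=(y/a)W_r$, inequalities (\ref{dev}) and (\ref{low}) give
\[
\gamma b(a-l\omega_k)\le\frac ya\,(W_r-W_k)\le\frac ya\,\gamma b(a-\omega_k).
\]
Moreover $a-x_{k+1}\ge w_kb$, because $x_{k+1}\le l$ and $x_n=1$. Hence $W_r-W_k\ge y(a-x_{k+1})\ge w_kby$, and (\ref{low}) gives $y<(a-\omega_k)/w_k$. Substituting this in the last display contradicts (\ref{num}). This proves the claim.

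Thus equality holds in (\ref{step}) for this customer at every $j\ge s$. If $k=s$, then (\ref{dev}) and (\ref{gain}) give
\begin{equation}\label{Xs}
\gamma\theta bX_s\le x_s(y-1).
\end{equation}
If $k>s$, then $X_{s+1}\ge1$ and $W_k\ge1$, so (\ref{dev}) gives
\[
\gamma\theta b(X_s+1)\le x_sy-1\le x_s(y-1)+(y-1).
\]
By (\ref{ysmall}), this again implies (\ref{Xs}). We conclude that everyone in class $s$ or above has
\[
X_s\le\max\Bigl\{l,\ \frac{y-1}{\gamma\theta b}\,x_s\Bigr\}<x_s .
\]
By (A), $x_s=1$, which contradicts $x_s>l$.

\medskip\noindent\emph{Step 4: the contradiction.}
We have $a-x_{r+2}\ge w_{r+1}b$. For $r=n-1$ this holds because $x_{n+1}=1$, for $r=n-2$ by Step 1, and for $r\le n-3$ by Step 3. A member of class $r$ does not prefer class $r+1$, so by (\ref{step})
\[
\gamma bw_{r+1}X_{r+1}\ge W_r-W_{r+1}=y(a-x_{r+2})\ge w_{r+1}by .
\]
Thus everyone below class $r+1$ has $X_{r+1}\ge y/\gamma$. By (B), $y=a$, a contradiction. The equilibrium is therefore unique.

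\medskip
Each customer pays $\gamma b\min\{a,T_{k_0}\}$. In the first mechanism this is at least $\gamma b\sum_jw_jZ_j$. By Lemma \ref{coupling}(iii), the mean of the latter is $\gamma\Phi(\kappa)(2+\theta(\kappa-2))/\kappa=\gamma(1-\delta)\Phi(\kappa)$. In the second mechanism, let $S=\sum_jZ_j\le a$. Since $(1-\theta)S\le a/(2b)<1$, we have $T_{-1}\ge1+\theta S\ge S$. So the revenue is at least $\gamma b\,\E S=\gamma\Phi(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c) and Corollary \ref{cor}]
Take $\kappa=\min\{m,\kappa^*\}$, so that $n\le m$. Theorem \ref{upper} gives $R_m\le\Phi(\kappa)$. Theorem \ref{many}, with $\gamma\to1$ and any surplus classes withheld, gives the other two inequalities. Since $l\le3/2$ and $\kappa\le1+a/3$,
\[
\delta\le\frac{a-3}{a+3}\cdot\frac1{2b}=\frac{1}{2\bigl((a-3)+8+12/(a-3)\bigr)}\le\frac1{16+8\sqrt3}<0.034 .
\]
Also $l-1\le2g^2$ and $g=(\kappa-1)l/a\le3(m-1)/(2a)$. This proves (\ref{delta}).

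For $\rho\le2/3$ we have $R_1<ab=R_2$. For $\rho>2/3$ we have $R_m\le\Phi(m)<ab$ if $m<\kappa^*$, and $R_{\lceil\kappa^*\rceil+1}\ge\Phi(\kappa^*)=ab$. This locates $m^*$. Since $a/3\le h/l\le a$ and $0\le g/(1-g)\le1$, formula (\ref{Phi}) gives $\Phi(\kappa)=\kappa a(\log a+O(1))$ uniformly in $\kappa$. Hence $\kappa^*\sim a/\log a$. The same estimate, with $\delta\le1/(2b)$ and Theorem \ref{upper}, gives the asymptotics of $R_m$.
\end{proof}

\section{Profit maximization: Heterogeneous customers}

Now let a customer's cost per unit of time be a positive random variable $C$ with CDF $G$ and finite mean. As in \cite{HW}, the operator observes $C$, and the distribution of the menu may depend on it. Let $R_m(G)$ be the optimal worst-equilibrium revenue, and put
\[
V=b\int_0^1G^{-1}(u)\,x(u)\,du .
\]
When $G$ has a density, $V$ is the optimal revenue found in \cite{HW} for one paid class.

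\begin{theorem}
For every $m$ and $\rho$, $R_m(G)\le mV$. If $C$ is bounded, and $G$ and $m\ge2$ are fixed, then $R_m(G)/V\to m$ as $\rho\to1$.
\end{theorem}

\begin{proof}
A customer with cost $C$ and menu $Cp$ ranks the classes as does a customer with cost one and menu $p$. So a mechanism is a joint law of $C$ and $p$, and every equilibrium of the homogeneous game with menus $p$ is an equilibrium here. Conversely, averaging an equilibrium over $C$ given $p$ yields an equilibrium of the homogeneous game.

By Theorem \ref{upper}, some equilibrium has revenue at most $b\sum_j\E(CY_j)$, with $Y_j\lst X$. The rearrangement inequality gives $b\,\E(CY_j)\le V$, which proves the upper bound.

For the limit, let $\rho$ be so close to one that $m<\kappa^*$. Use the mechanism of Theorem \ref{two} if $m=2$, and otherwise the first mechanism of Theorem \ref{many} with $\kappa=m$. In both cases take $\gamma=\rho$. Couple $C$ and the top price $p_m$ comonotonically. In the unique equilibrium each customer pays $Cp_m$, and $\E p_m=(1-o(1))\,ma\log a$.

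Fix $\epsilon\in(0,1)$. Since $p_m\le b\sum_jX_j$ and $\Prob(X_j>m/\epsilon)\le\epsilon/m$, the $(1-\epsilon)$-quantile of $p_m$ is at most $bm^2/\epsilon=o(a\log a)$. Therefore
\[
\E(Cp_m)\ge G^{-1}(1-\epsilon)\bigl(\E p_m-bm^2/\epsilon\bigr)=G^{-1}(1-\epsilon)(1-o(1))\,ma\log a .
\]
On the other hand, $V\le\bar c\,a\log a$, where $\bar c$ is the essential supremum of $C$. Let $\rho\to1$ and then $\epsilon\to0$.
\end{proof}

\end{document}
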